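# Recovery Guarantees for NORA Imaging with Whole-Line Scans and Arbitrary Blur

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuroimaging with Oblong Random Acquisition (NORA) speeds up two-photon microscopy by scanning a few random lines of each blurred frame and reconstructing the video by nuclear-norm minimization. Its published guarantee asks for order $R(T\mu_b^2+N)\log^2(NT)$ samples of a rank-$R$ video with $N$ pixels and $T$ frames. That analysis treats pixels as independently sampled and the blur as orthogonal, and neither holds in the instrument. We prove a guarantee for whole-line sampling through an arbitrary, possibly singular, blur. Order $R(T\mu^2+N\nu^2)\log(NT)$ samples suffice, where $\mu$ measures coherence with a line in operator norm and $\nu$ measures temporal coherence. The sample size does not involve the condition number of the blur, and the error bound loses its explicit factor $\sqrt{\min(N,T)}$. The recent optimal rate for entrywise matrix completion is the case of no blur and one-pixel lines. We also prove lower bounds. The logarithm is necessary, and for a well-conditioned blur the sampling condition is necessary for each individual video, up to that logarithm.

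## 1 Introduction

A raster-scanning microscope pays for every line that it visits. Whang, Thomas, Yi and Charles [1] proposed to visit a random subset of the lines in each frame, to widen the point-spread function (PSF) across lines, and to fill in the rest from the low rank of the pixels-by-time matrix. They supported this design, NORA, with simulations and with a recovery theorem modeled on matrix completion.

Two features separate NORA from matrix completion. First, all pixels of a line are observed or missed together. Second, the samples come from the blurred video while the nuclear norm is applied to the sharp one, and the blur may be badly conditioned or singular. The proof in [1] covers neither feature. The optimal completion theorems of Hariri [9] and Yan et al. [10] concern individually sampled entries without blur.

We prove a recovery theorem that covers both features and has a single logarithm. It also improves the sample size and the error bound of [1] in the setting analyzed there. The proof builds an exact dual certificate from five corrected golfing steps followed by a randomized Kaczmarz iteration.

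## 2 Background

**Matrix completion:** Candès and Recht [2] introduced dual certificates for completion, and Candès and Tao [3] showed that order $\mu_0Rn\log n$ entries are needed for an $n\times n$ matrix of coherence $\mu_0$. The golfing scheme of Gross [5], as used by Recht [6] and Chen [7], gives $\mu_0Rn\log^2n$. Ding and Chen [8] reduced one logarithm to $\log(2\mu_0R)$. Hariri [9] removed it by a trace-moment argument, and Yan et al. [10] removed it with a certificate made of U-statistics. These two papers are the closest to ours in rate. Our construction is different and uses neither result.

**Structured and anisotropic measurements:** For sparse vectors, Bigot, Boyer and Weiss [11] analyzed sampling in blocks, and Kueng and Gross [12] analyzed anisotropic measurements, with a sample size that grows with their condition number. We use a *source condition* instead. This notion, and the associated Bregman-distance estimate, come from regularization theory [13]. Square-root error bounds for nuclear-norm minimization appear in [14] for blind deconvolution.

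**The NORA guarantee:** Let $X=U\Sigma V^\top\in\mathbb R^{N\times T}$ have rank $R$, let $b_n$ be the rows of the blur matrix $B$, and put $\mu_b^2=(N/R)\max_n\|U^\top b_n\|^2$. Theorem 1 of [1] asserts that

$$M\ge C\beta R(T\mu_b^2+N)\log^2(NT)\quad\Longrightarrow\quad\|\widehat X-X\|_F\le4\sqrt{\min(T,N)(2NT+M)/M}\;\epsilon\tag{1}$$

with high probability, where $M$ is the number of samples. We read $\epsilon$ as the total noise norm, as in the bound of Candès and Plan [4] that (1) follows. The proof samples single pixels and assumes isotropy, which here means $B^\top B\propto I$. Section 4 shows that (1) needs a temporal hypothesis, and that it fails for line scans even with one.

## 3 NORA Recovery from Line Scans

**Data acquisition:** The $N$ pixels are divided into $L$ lines of equal length, and $P_\ell$ is the coordinate projection onto line $\ell$. Independently in each frame, $L'$ distinct lines are chosen uniformly at random. Thus $p=L'/L$ is the fraction scanned, and $M=pNT$. The operator $\mathcal S$ sets all unscanned entries to zero. The data are

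$$Y=\mathcal S(BX)+E,\qquad \|E\|_F\le\epsilon,$$

where $E$ is supported on the scanned entries. The blur $B\in\mathbb R^{N\times N}$ is any matrix, scaled so that $\|B\|\le1$. Unmarked norms are spectral norms for matrices and Euclidean norms for vectors.

**Recovering the video:** We treat both the program stated in [1] and the constrained form on which its implementation is based:

$$\min_{X'}\ \|Y-\mathcal S(BX')\|_F^2+\lambda\|X'\|_*,\tag{2}$$

$$\min_{X'}\ \|X'\|_*\quad\text{subject to}\quad\|Y-\mathcal S(BX')\|_F\le\epsilon.\tag{3}$$

Fix $X=U\Sigma V^\top$ of rank $R\ge1$ and write $v_t=V^\top e_t$. We assume the source condition

$$U=B^\top\widetilde U\quad\text{for some }\widetilde U\in\mathbb R^{N\times R}.\tag{4}$$

It holds automatically for invertible $B$, and exact recovery is impossible without it (Theorem 2). Since $\widetilde U^\top BU=I$, the matrix $BU$ has rank $R$. Let the columns of $Q$ be an orthonormal basis of its range, and define

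$$\mu^2=\frac NR\max_\ell\max\big\{\|P_\ell Q\|^2,\|P_\ell\widetilde U\|^2\big\},\qquad\nu^2=\frac TR\max_t\|\widetilde Uv_t\|^2 .$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (4), let $\beta\ge1$, and suppose that*

$$M\ge C\beta R\,(T\mu^2+N\nu^2)\log(2NT).\tag{5}$$

*Then, with probability at least $1-(2NT)^{-\beta}$, the following holds simultaneously for all $\epsilon$ and $E$. Put $\delta=C\|\widetilde U\|_F\,\epsilon/p$. Every solution $\widehat X$ of (3), and for $\epsilon>0$ every solution of (2) with $\lambda=\epsilon\sqrt p/\|\widetilde U\|_F$, satisfies*

$$\|B(\widehat X-X)\|_F\le\delta,\qquad\|\widehat X-X\|_F\le\min\Big\{\|B^+\|\,\delta,\ \|\widetilde U\|\,\delta+\sqrt{\|X\|\,\delta}\Big\}.$$

*Here $B^+$ is the pseudoinverse. In particular, $X$ is the unique solution of (3) when $\epsilon=0$.*

In the setting analyzed in [1], with orthogonal $B$ and one-pixel lines, $Q=\widetilde U=BU$ and $\mu=\mu_b$. For bounded temporal coherence, (5) is then the condition in (1) with one logarithm removed. The error is $O(\sqrt R\,\epsilon/p)$. This is the bound in (1) multiplied by $O\big(\sqrt{R/(p\min(N,T))}\big)$, a factor that is $O(1/\sqrt{\log(2NT)})$ at the threshold (5) and decreases above it. Taking also $B=I$ gives the sampling rate of [9, 10].

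## 4 Results

**Lines are measured in operator norm:** Adding the leverage scores along a line would give $\|P_\ell Q\|_F^2$, whose maximum is at least $R/L$. A condition in that quantity would demand more than $R$ lines per frame, and would be empty once there are more cells than lines. Theorem 1 avoids this cost. For example, let $B=I$ and let the video consist of $R$ cells with disjoint footprints and linearly independent time traces. If each cell has at most a fraction $1/w$ of its energy on any one line, then $\|P_\ell U\|^2\le1/w$ for every $R$. It therefore suffices that

$$p\ge C\beta\,(1/w+R\nu^2/T)\log(2NT).$$

**The blur matters only through the video:** Suppose that $B$ is a periodic convolution whose transfer function has modulus at least $1/2$ on the frequencies occupied by $U$. Then we may take $\|\widetilde U\|\le2$, however small the transfer function is elsewhere. Neither (5) nor the square-root error bound involves the smallest singular value of $B$.

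**Necessity of the conditions:** The next theorem concerns noiseless data.

**Theorem 2.**

*(a) If (4) fails, then $X$ does not solve (3) for any scan pattern.*

*(b) Let $B$ be invertible and put $\gamma_0=\max_{\ell,t}\{\|P_\ell\widetilde U\|^2,\|v_t\|^2\}$. Then $X$ solves (3) with probability at most $\|B^{-1}\|^2p/\gamma_0$.*

*(c) Let $B=I$, let $w\le L/2$ be a positive integer, and let $R\le\min(N,T)/w$. Suppose that $p\le\min\{1/4,(\log T)/(8w)\}$. For every estimator there is a rank-$R$ video with $R\mu^2/N\le1/w$ and $R\nu^2/T\le1/w$ that it recovers with probability at most $e^{-\sqrt T/4}$.*

By (c), the order of (5), including its logarithm, is optimal over all estimators on these classes when $\log N=O(\log T)$ and $p\le1/4$.

Part (b) applies to each video. Let $B$ be an invertible periodic convolution with a nonnegative PSF of unit mass. Then $BB^\top$ is an average of shifts, each of which permutes the lines. Hence $\|P_\ell BU\|^2=\|P_\ell BB^\top\widetilde U\|^2\le\gamma_0$. The identity $\widetilde U^\top BU=I$ gives $\sigma_{\min}(BU)\ge1/\|\widetilde U\|\ge1/\|B^{-1}\|$. It follows that $R\mu^2/N$ and $R\nu^2/T$ are at most $\|B^{-1}\|^2\gamma_0$. So the sampling rate at which (3) starts to succeed lies between

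$$\frac{\gamma_0}{2\|B^{-1}\|^2}\qquad\text{and}\qquad C\|B^{-1}\|^2\gamma_0\log(2NT).$$

Part (b) also shows why the hypotheses of (1) have to change. Take $B=I$, $N=L^2$ and $X=uv^\top$. If $u$ is constant and $v=e_1$, then $\mu_b^2=1$. If $u$ is constant on one line and zero elsewhere, and $v$ is constant, then $\mu_b^2=L$. In both cases (1) permits $p\to0$ as $L=T\to\infty$. But $\gamma_0=1$, so recovery has probability at most $p$.

## 5 Discussion

Theorem 1 puts the acquisition that NORA actually performs on the same footing as optimal entrywise completion. The relevant spatial quantity is the largest share of energy that a combination of components can place on one line. The relevant optical quantity is the deconvolved basis $\widetilde U$. A video that is only approximately of low rank, or that has components violating (4), is covered by moving the remainder into $E$.

**Limitations:** The constants are not optimized, and we do not claim that the error bounds are sharp. For ill-conditioned blur there is a gap between Theorem 1 and Theorem 2(b).

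The theorem also does not cover the evenly spaced scans suggested in [1], and some restriction of this kind is unavoidable. Suppose that $B$ is invertible and each frame scans one of several residue classes of lines. In $BX$, negate all lines of one class and then all frames that scan that class. This preserves both the rank and the data, and in general it changes the video.

## A Appendix: Proof of Theorem 1

Put

$$\gamma=\frac{R\mu^2}N+\frac{R\nu^2}T,\qquad\rho=\|\widetilde U\|_F\ge1,\qquad G=\widetilde UV^\top,\qquad I_t=e_te_t^\top .$$

Since $\|v_t\|=\|B^\top\widetilde Uv_t\|\le\|\widetilde Uv_t\|$, we have

$$\|P_\ell Q\|^2\le\gamma,\qquad\|I_tV\|^2\le\gamma.\tag{6}$$

Also $\gamma\ge1/L$, because $\sum_\ell Q^\top P_\ell Q=I$.

We work in the tangent space of the *blurred* video, $\mathbb T=\{QA+A'V^\top\}$, which contains $G$. The orthogonal projections onto $\mathbb T$ and its complement are

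$$\mathcal PZ=QQ^\top Z+(I-QQ^\top)ZVV^\top,\qquad\mathcal P^\perp Z=(I-QQ^\top)Z(I-VV^\top).$$

Note that $Q^\top\mathcal PZ=Q^\top Z$, that $(\mathcal PZ)V=ZV$, and that $\|\mathcal P^\perp Z\|\le\|Z\|$. A *cell* is a pair $\omega=(\ell,t)$, and we write $\mathcal S_\omega Z=P_\ell ZI_t$. Residuals are measured in the norm

$$\|W\|_\sharp=\max_{\ell,t}\Big\{\frac{\|W\|_F}{\rho},\ \frac{\|P_\ell W\|}{\sqrt\gamma},\ \frac{\|We_t\|}{\sqrt\gamma},\ \frac{\|P_\ell We_t\|}{\gamma}\Big\}.$$

By the definition of $\gamma$, $\|G\|_\sharp\le1$.

Let $q\ge2\log(2NT)$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(2NT)^{C_0}e^{-q}$, for an absolute constant $C_0$. The symbol $\lesssim$ hides absolute constants. We set

$$p_0=p/22,\qquad\theta=\gamma/p_0,\qquad\text{and assume}\quad q\theta\le c,\tag{7}$$

where $c$ is a sufficiently small absolute constant. In particular, $\gamma\le\theta\le1$. With $q=(\beta+C_0)\log(2NT)$, condition (5) implies (7), and w.h.p. gives the probability claimed in Theorem 1.

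**Proposition 1.** *Under (7), w.h.p. $\|\mathcal SW\|_F^2\ge(p/44)\|W\|_F^2$ for all $W\in\mathbb T$, and there is a matrix $\Lambda=\mathcal S\Lambda$ with*

$$\mathcal P\Lambda=G,\qquad\|\Lambda-G\|\le\tfrac12,\qquad\|\Lambda\|_F\lesssim\rho/\sqrt p .$$

### From the certificate to the error bounds

Write $B^\top\Lambda=UV^\top+Z^\perp$, where $Z^\perp=B^\top(\Lambda-G)$. Since $\mathcal P(\Lambda-G)=0$ and $BU$ has the same range as $Q$, we have $U^\top Z^\perp=0$ and $Z^\perp V=0$. Also $\|Z^\perp\|\le1/2$. Put

$$\Delta=\widehat X-X,\qquad\Delta^\perp=(I-UU^\top)\widehat X(I-VV^\top),\qquad r=\|Y-\mathcal S(B\widehat X)\|_F,$$

and let $d=\|\widehat X\|_*-\langle UV^\top,\widehat X\rangle$. Testing $\widehat X$ against $UV^\top$ plus the polar factor of $\Delta^\perp$ shows that $d\ge\|\Delta^\perp\|_*$. Therefore

$$\frac d2\le\|\widehat X\|_*-\langle B^\top\Lambda,\widehat X\rangle\le\|\widehat X\|_*-\|X\|_*+\|\Lambda\|_F(r+\epsilon).$$

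For (3), we have $r\le\epsilon$ and $\|\widehat X\|_*\le\|X\|_*$. For (2), comparison with $X$ and the bound $\lambda\|\Lambda\|_F\lesssim\epsilon$ give $r^2+\lambda d/2\lesssim\epsilon(r+\epsilon)$. In both cases,

$$r\lesssim\epsilon,\qquad d\lesssim\rho\epsilon/\sqrt p .$$

The matrix $B(\Delta-\Delta^\perp)$ lies in $\mathbb T$. Hence

$$\sqrt{p/44}\,\|B(\Delta-\Delta^\perp)\|_F\le r+\epsilon+\|\Delta^\perp\|_F,$$

and so $\|B\Delta\|_F\lesssim\rho\epsilon/p$.

Projecting the columns of $\widehat X$ onto the range of $B^\top$ preserves $B\widehat X$, and it strictly lowers the nuclear norm unless it fixes $\widehat X$. So the columns of $\widehat X$ lie in that range, as do those of $X$. This gives $\|\Delta\|_F\le\|B^+\|\|B\Delta\|_F$.

Finally, let $\widehat X=\sum_is_ix_iy_i^\top$ be a singular value decomposition. Then

$$d\ge\sum_is_i(1-\|U^\top x_i\|)\ge\tfrac12\sum_is_i(1-\|U^\top x_i\|^2),$$

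so $\|(I-UU^\top)\Delta\|_F^2\le2d\|\widehat X\|$. Since $U^\top\Delta=\widetilde U^\top B\Delta$, we obtain

$$\|\Delta\|_F^2\le\|\widetilde U\|^2\|B\Delta\|_F^2+2d\,(\|X\|+\|\Delta\|_F).$$

Thus $\|\Delta\|_F\le\|\widetilde U\|\|B\Delta\|_F+2d+\sqrt{2d\|X\|}$. As $\|\widetilde U\|\ge1$, this proves Theorem 1. ∎

### High-level construction of the certificate

A *batch* contains each cell independently with probability $p_0$. We use ten independent batches. Independently of them, we draw $m$ independent uniform cells $\omega_1,\dots,\omega_m$, where

$$\eta=\frac1{18\gamma},\qquad h=\frac{\eta}{LT}\le\frac1{18},\qquad m=\Big\lceil\frac qh\Big\rceil\le36q\gamma LT\le p_0LT.$$

*These cells fit inside the scan.* The number of them in a given frame, counted with multiplicity, is a sum of independent Bernoulli variables with mean at most $11p_0L=L'/2$. By Chernoff's bound, it exceeds $L'$ with probability at most $e^{-L'/6}$. Moreover $L'=22p_0L\ge22/\theta\ge6q$.

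In each frame, add or delete lines uniformly at random until exactly $L'$ remain. The law of the resulting pattern is invariant under separate permutations of the lines in each frame, so it is the law of Section 3. W.h.p. nothing is deleted. The first claim of Proposition 1 then follows from Lemma 2 below.

*The certificate.* Start from $W^{(0)}=G$. For $i=1,\dots,5$, apply Lemma 3 with two fresh batches to $W^{(i-1)}/\theta^{(i-1)/2}$, conditionally on the earlier batches, and scale back. This gives $\Lambda_i$ and $W^{(i)}=\mathcal P(W^{(i-1)}-\Lambda_i)$ with

$$\max\{\|W^{(i)}\|_\sharp,\|W^{(i)}\|\}\le\theta^{i/2}.$$

Apply Lemma 6 to $W^{(5)}/\theta^{5/2}$ and scale back to obtain $\Lambda_6$. The sum $\Lambda=\sum_{i=1}^6\Lambda_i$ satisfies $\mathcal P\Lambda=G$. Furthermore,

$$\|\Lambda-G\|=\Big\|\sum_i\mathcal P^\perp(\Lambda_i-W^{(i-1)})\Big\|\lesssim\sqrt{q\theta}+(q\theta)^{5/2},$$

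$$\|\Lambda\|_F\lesssim\rho/\sqrt{p_0}+\theta^{5/2}\rho\sqrt{q/\gamma}\lesssim\rho/\sqrt p .$$

For small $c$, this proves Proposition 1. It remains to prove the lemmas.

### Useful theorems

**Matrix Freedman inequality [15].** Let $\Theta_k$ be $n_1\times n_2$ martingale differences with $\|\Theta_k\|\le b$, and let $\mathbb E_k$ be expectation given the past. Suppose that the left and right variances $\|\sum_k\mathbb E_k\Theta_k\Theta_k^\top\|$ and $\|\sum_k\mathbb E_k\Theta_k^\top\Theta_k\|$ are almost surely at most $\sigma^2$. Then, with probability at least $1-(n_1+n_2)e^{-q}$,

$$\Big\|\sum_k\Theta_k\Big\|\le2(\sigma\sqrt q+bq).\tag{8}$$

In particular, suppose that $0\preceq A_i\preceq bI$ are independent and $\|\sum_i\mathbb EA_i\|\le a$. With the same probability,

$$\Big\|\sum_i(A_i-\mathbb EA_i)\Big\|\le2(\sqrt{abq}+bq),\qquad\Big\|\sum_iA_i\Big\|\le2a+3bq.\tag{9}$$

**Lemma 1.** *Let $S_0,\dots,S_m$ be adapted positive semidefinite matrices of size at most $N$, and let $\tau\le m$ be a stopping time. Suppose that $a\ge0$ and that, whenever $k<\tau$,*

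$$\mathbb E_kS_{k+1}\preceq(1-h)S_k+haI,\qquad\|S_{k+1}-S_k\|\le b,\qquad\mathbb E_k(S_{k+1}-S_k)^2\preceq h\sigma^2I.$$

*Then w.h.p. $\|S_k\|\le\|S_0\|+a+4(\sigma\sqrt q+bq)$ for all $k\le\tau$.*

*Proof.* Put $\Theta_j=\mathbf 1_{j<\tau}(S_{j+1}-\mathbb E_jS_{j+1})$. For $k\le\tau$, iterating the first hypothesis gives

$$S_k\preceq S_0+aI+\sum_{j<k}(1-h)^{k-1-j}\Theta_j .$$

For each fixed $k$, the sum has increments of norm at most $2b$ and variance at most $h\sigma^2\sum_{i\ge0}(1-h)^{2i}\le\sigma^2$. Apply (8) and take a union bound over $k\le m\le LT$. ∎

### A.1 Bounding the Frobenius norm

If $z$ is supported on one line, then $\|\mathcal P(ze_t^\top)\|_F^2\le\|Q^\top z\|^2+\|z\|^2\|v_t\|^2$. By (6),

$$\|\mathcal P\mathcal S_\omega Z\|_F^2\le2\gamma\|\mathcal S_\omega Z\|_F^2 .\tag{10}$$

**Lemma 2.** *W.h.p., the coordinate projection $\mathcal S'$ onto a batch satisfies*

$$\|p_0^{-1}\mathcal P\mathcal S'W-W\|_F\le\tfrac12\|W\|_F\qquad\text{for all }W\in\mathbb T.\tag{11}$$

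*Proof.* On $\mathbb T$, the operator $p_0^{-1}\mathcal P\mathcal S'\mathcal P$ has mean $I$. By (10), it is a sum of independent positive semidefinite operators of norm at most $2\theta$. Apply (9). ∎

Let $\chi_{\ell t}$ be the indicators of a batch, and put $D_t=\sum_\ell\chi_{\ell t}P_\ell$ and $D^\ell=\sum_t\chi_{\ell t}I_t$. Apply (11) to matrices in $\mathbb T$ of the forms $Qye_t^\top$ and $xy^\top V^\top$, with $x$ supported on line $\ell$. This shows that

$$Q^\top D_tQ\ \text{ and }\ V^\top D^\ell V\ \text{ have all their eigenvalues in }[p_0/2,\,3p_0/2].\tag{12}$$

### A.2 Bounding a corrected golfing step

At the sampling rate (7), the standard bound for a golfing step [5] reduces the residual by only a constant factor. We follow the step by an exact solve within every frame and every line. Only cross terms then survive, and they are smaller by a power of $q$.

**Lemma 3.** *Fix $W\in\mathbb T$ with $\|W\|_\sharp\le1$. W.h.p. there is a matrix $\Lambda$, supported on the union of two independent batches, such that $W^+=\mathcal P(W-\Lambda)$ satisfies*

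$$\|W-\Lambda\|\lesssim\sqrt{q\theta},\qquad\|\Lambda\|_F\lesssim\rho/\sqrt{p_0},\qquad\max\{\|W^+\|_\sharp,\|W^+\|\}\le\sqrt\theta .$$

*Proof.* Write $W_\omega=\mathcal S_\omega W$. By hypothesis,

$$\sum_tW_{\ell t}W_{\ell t}^\top\preceq\gamma P_\ell,\qquad\sum_\ell W_{\ell t}^\top W_{\ell t}\preceq\gamma I_t,\qquad\|W_\omega\|_F\le\gamma .\tag{13}$$

Let $\mathcal S'$ be the projection onto the first batch, and put

$$Z=W-p_0^{-1}\mathcal S'W=\sum_\omega\xi_\omega W_\omega .$$

The $\xi_\omega$ are independent and centered, with $|\xi_\omega|\le1/p_0$ and $\mathbb E\xi_\omega^2\le1/p_0$. By (8) and (13), $\|Z\|\lesssim\sqrt{q\theta}$ w.h.p.

From now on $\chi$, $D_t$ and $D^\ell$ refer to the second batch. Put $H_t=D_tQ(Q^\top D_tQ)^{-1}$ if $Q^\top D_tQ\succeq(p_0/2)I$, and $H_t=0$ otherwise. Define $H^\ell$ in the same way from $D^\ell$ and $V$. Set

$$F=\sum_tH_tQ^\top ZI_t,\qquad F'=\sum_\ell P_\ell ZV(H^\ell)^\top,\qquad\Lambda=p_0^{-1}\mathcal S'W+F+F'.$$

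Both $F$ and $F'$ are supported on the second batch. Under (12), $Q^\top F=Q^\top Z$ and $F'V=ZV$. Since $W-\Lambda=Z-F-F'$, it follows that

$$Q^\top W^+=-Q^\top F',\qquad W^+V=-FV.\tag{14}$$

*Randomness of the second batch.* The $H_t$ are independent and identically distributed, and

$$\|H_t\|^2\le2/p_0,\qquad\|P_jH_t\|^2\le4\chi_{jt}\gamma/p_0^2,\qquad H_tH_t^\top\preceq4p_0^{-2}D_tQQ^\top D_t.$$

Also

$$\mathbb ED_tQQ^\top D_t=p_0^2QQ^\top+(p_0-p_0^2)\sum_\ell P_\ell QQ^\top P_\ell .$$

Hence $\|\mathbb EH_tH_t^\top\|\le8$ and $\|P_j\mathbb E[H_tH_t^\top]P_j\|\le4\theta$.

Write $F=\sum_\omega\xi_\omega F_\omega$ with $F_\omega=H_tQ^\top W_\omega$. Then

$$\Gamma:=\sum_\omega F_\omega F_\omega^\top=\sum_tH_t\Gamma_tH_t^\top,\qquad\text{where }\Gamma_t=\sum_\ell Q^\top W_{\ell t}W_{\ell t}^\top Q.$$

The $\Gamma_t$ are deterministic. By (13), $W_{\ell t}W_{\ell t}^\top\preceq\gamma^2P_\ell$, so $\Gamma_t\preceq\gamma^2I$. Also $\sum_t\Gamma_t\preceq\gamma I$. Because the $H_t$ share one law, $\mathbb E\Gamma\preceq\gamma\,\mathbb EH_1H_1^\top$. The summands of $\Gamma$ have norm at most $2\gamma\theta$, and those of $P_j\Gamma P_j$ have norm at most $4\gamma\theta^2$. By (9), w.h.p.

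$$\|\Gamma\|\lesssim\gamma,\qquad\max_j\|P_j\Gamma P_j\|\lesssim\gamma\theta .\tag{15}$$

*Randomness of the first batch.* Condition on a second batch satisfying (12) and (15). From (6),

$$F_\omega VV^\top F_\omega^\top\preceq\gamma F_\omega F_\omega^\top,\qquad F_\omega^\top F_\omega\preceq2\theta\,W_\omega^\top W_\omega,\qquad F_\omega^\top P_jF_\omega\preceq4\chi_{jt}\theta^2\,W_\omega^\top W_\omega .$$

Together with (13) and (15), these give the following parameters in (8), up to absolute constants. The right variance in the third row uses $V^\top D^jV\preceq(3p_0/2)I$.

| Sum | Left variance | Right variance | $b$ | Resulting norm bound |
|---|---|---|---|---|
| $F$ | $\theta$ | $\theta^2$ | $\theta^{3/2}$ | $\sqrt{q\theta}$ |
| $FV$ | $\gamma\theta$ | $\theta^2$ | $\theta^2$ | $\sqrt q\,\theta$ |
| $P_jFV$ | $\gamma\theta^2$ | $\gamma\theta^2$ | $\sqrt\gamma\,\theta^2$ | $\sqrt q\,\theta\sqrt\gamma$ |
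| $\operatorname{vec}(FV)$ | $\rho^2\theta^2$ | $\rho^2\theta^2$ | $\theta^2$ | $\sqrt q\,\theta\rho$ |

The argument did not use that $I_t$ has rank one. Conditions (6), (12) and (13) are symmetric under transposition, which exchanges $(Q,P_\ell)$ with $(V,I_t)$. So the same four bounds hold for $F'$, $Q^\top F'$, $Q^\top F'e_t$ and $\operatorname{vec}(Q^\top F')$. In particular, $\|W-\Lambda\|\lesssim\sqrt{q\theta}$.

Now substitute (14) into the identity

$$W^+=Q(Q^\top W^+)+(W^+V)V^\top-Q(Q^\top W^+)VV^\top .$$

By (6) and the table, both $\|W^+\|_\sharp$ and $\|W^+\|$ are $\lesssim\sqrt q\,\theta$. They are therefore at most $\sqrt\theta$ when $c$ is small.

Finally, (11) for the first batch gives $\|p_0^{-1}\mathcal S'W\|_F\lesssim\rho/\sqrt{p_0}$ and $\|\mathcal PZ\|_F\le\rho/2$. Both $\|F\|_F$ and $\|F'\|_F$ are at most $\sqrt{2/p_0}\,\|\mathcal PZ\|_F$. ∎

### A.3 Bounding the Kaczmarz iterates

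After five corrected steps we can afford to lose powers of $q$. We remove the remaining residual one cell at a time, by a damped block form of the randomized Kaczmarz method [16].

In this subsection and the next, $W_0\in\mathbb T$ is fixed, with $\|W_0\|_\sharp\le1$ and $\|W_0\|\le1$. Define

$$W_k=\Pi_{\omega_k}W_{k-1},\qquad\Pi_\omega=I-\eta\,\mathcal P\mathcal S_\omega\ \text{ on }\mathbb T .$$

For a uniform cell $\omega$, we have $\mathbb E[\eta\mathcal S_\omega]=hI$. Similarly $\mathbb E[\eta^2g(\omega)]=h\eta\sum_\omega g(\omega)$ for any function $g$. By (10), each $\Pi_\omega$ is a contraction:

$$\|\Pi_\omega Z\|_F^2\le\|Z\|_F^2-\eta\|\mathcal S_\omega Z\|_F^2\qquad(Z\in\mathbb T).\tag{16}$$

**Lemma 4.** *W.h.p., for all $k\le m$ and all $\ell,t$,*

$$\|W_ke_t\|\lesssim q\sqrt\gamma,\qquad\|P_\ell W_kVv_t\|\lesssim q\gamma,\qquad\|P_\ell W_ke_t\|\lesssim q\gamma .$$

*Proof.* Consider three kinds of *test maps* on $\mathbb T$, indexed by frames $s$ and lines $j$:

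$$Z\mapsto\gamma^{-1/2}Ze_s,\qquad Z\mapsto\gamma^{-1/2}ZVv_s,\qquad Z\mapsto\gamma^{-1}P_jZVv_s .$$

Each test map $\mathcal J$ satisfies $\|\mathcal JZ\|^2\le\|Z\|_F^2/\gamma$. For a family $\mathbf Z=(Z_i)$ in $\mathbb T$, put $[\mathbf Z]^2=\max_{\mathcal J}\sum_i\|\mathcal JZ_i\|^2$. Then $[W_0]\le1$.

For $Z\in\mathbb T$, we have $P_\ell Ze_t=P_\ell ZVv_t+P_\ell QQ^\top(Ze_t-ZVv_t)$. Hence

$$n_{\ell t}:=\sum_i\|P_\ell Z_ie_t\|^2\le9\gamma^2[\mathbf Z]^2,\qquad\sum_\ell n_{\ell t}\le\gamma[\mathbf Z]^2.\tag{17}$$

It therefore suffices to prove $[W_k]\lesssim q$.

*A family that dominates its own fluctuations.* Let $\Psi\mathbf Z$ be the family $(\gamma^{-1/2}\mathcal P\mathcal S_\omega Z_i)_{i,\omega}$. For any vector $z$,

$$\mathcal P(ze_t^\top)e_s=\mathbf 1_{t=s}QQ^\top z+\langle v_t,v_s\rangle(I-QQ^\top)z,\qquad\mathcal P(ze_t^\top)Vv_s=\langle v_t,v_s\rangle z.$$

So the three kinds of sums in $[\Psi\mathbf Z]^2$ are at most, respectively,

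$$\gamma^{-2}\Big(\gamma\sum_\ell n_{\ell s}+\sum_{\ell,t}\langle v_t,v_s\rangle^2n_{\ell t}\Big),\qquad\gamma^{-2}\sum_{\ell,t}\langle v_t,v_s\rangle^2n_{\ell t},\qquad\gamma^{-3}\sum_t\langle v_t,v_s\rangle^2n_{jt}.$$

Since $\sum_t\langle v_t,v_s\rangle^2=\|v_s\|^2\le\gamma$, (17) gives $[\Psi\mathbf Z]^2\le9[\mathbf Z]^2$.

In the manner of the Rubio de Francia iteration, now let $\mathbf Z$ be the concatenation of the families $18^{-n/2}\Psi^nW_0$ over $n\ge0$. It is square summable by (10), it contains $W_0$, and $[\mathbf Z]^2\le2$. Moreover $\Psi\mathbf Z$ is a subfamily of $\sqrt{18}\,\mathbf Z$. So every linear map $\mathcal E$ on $\mathbb T$ satisfies

$$\sum_{i,\omega}\|\mathcal E\mathcal P\mathcal S_\omega Z_i\|^2\le18\gamma\sum_i\|\mathcal EZ_i\|^2.\tag{18}$$

*Reversing time.* Fix a test map $\mathcal J$ and put $\mathcal E_k=\mathcal J\Pi_{\omega_1}\cdots\Pi_{\omega_k}$. For each $k$, the vector $\mathcal E_kW_0$ has the same law as $\mathcal JW_k$. By (16), $\|\mathcal E_k\|^2\le1/\gamma$.

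Let $f_k=\sum_i\|\mathcal E_kZ_i\|^2$, so that $f_0\le2$. With $\omega=\omega_{k+1}$, we have $f_{k+1}=f_k-2x+y$, where

$$x=\eta\sum_i\langle\mathcal E_k^*\mathcal E_kZ_i,\mathcal S_\omega Z_i\rangle,\qquad y=\eta^2\sum_i\|\mathcal E_k\mathcal P\mathcal S_\omega Z_i\|^2 .$$

Here $\mathbb E_kx=hf_k$, and (18) gives $\mathbb E_ky\le hf_k$. By (10) and (17), $y\le36\eta^2\gamma^2\le1$. Consequently $x^2\le f_ky\le f_k$. A second use of Cauchy–Schwarz, with (17), gives

$$\mathbb E_kx^2\le18\gamma^2h\eta\sum_{i,\omega}\|\mathcal S_\omega\mathcal E_k^*\mathcal E_kZ_i\|_F^2\le18\gamma h\eta f_k=hf_k .$$

Stop at the first time that $f_k>K$, where $K\ge2$, or at time $m$. Lemma 1 applies with $a=0$, $b=3\sqrt K$ and $\sigma^2=10K$. W.h.p. it gives $f_k\le2+O(q\sqrt K)$ up to and including the stopping time. If $K$ is a large constant multiple of $q^2$, this is at most $K$, so the threshold is never crossed.

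Thus $\|\mathcal E_kW_0\|^2\le K$ w.h.p., and the same holds for $\|\mathcal JW_k\|^2$. A union bound over $k$ and $\mathcal J$ finishes the proof. ∎

**Lemma 5.** *W.h.p., $\|P_\ell W_k\|^2\lesssim q^3\gamma$ for all $k\le m$ and all $\ell$.*

*Proof.* Put $\Phi^0_k=Q^\top W_k$, and $\Phi^j_k=\gamma^{-1/2}P_jW_kV$ for $1\le j\le L$. Let $S^j_k=\Phi^j_k(\Phi^j_k)^\top$, so that $\|S_0^j\|\le1$. Since $W_k(I-VV^\top)=Q\Phi^0_k(I-VV^\top)$,

$$\|P_\ell W_k\|^2\le\gamma\|S_k^\ell\|+\gamma\|S_k^0\|.\tag{19}$$

Let $K\ge1$. Let $\tau$ be the first time that some $\|S^j_k\|$ exceeds $K$ or a bound of Lemma 4 fails, capped at $m$. Fix $j$ and $k<\tau$, and drop these indices from $\Phi$ and $S$.

Drawing $\omega=(\ell,t)$ changes $\Phi$ to $\Phi-\eta x_\omega y_t^\top$, where

$$(x_\omega,y_t)=\begin{cases}(Q^\top P_\ell W_ke_t,\ e_t),&j=0,\\(\mathbf 1_{\ell=j}P_jW_ke_t,\ \gamma^{-1/2}v_t),&j\ge1.\end{cases}$$

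Put $z_t=\Phi y_t$. In both cases $\|y_t\|\le1$ and $\sum_ty_ty_t^\top\preceq I/\gamma$. The bounds of Lemma 4, together with (6) and (19), give

$$\sum_\ell\|x_{\ell t}\|^2\lesssim q^2\gamma^2,\qquad\|z_t\|\lesssim q,\qquad\sum_\omega x_\omega x_\omega^\top\preceq2\gamma KI,\qquad\sum_tz_tz_t^\top\preceq\frac K\gamma I.$$

The increment of $S$ is

$$\Theta=-\eta(x_\omega z_t^\top+z_tx_\omega^\top)+\eta^2\|y_t\|^2x_\omega x_\omega^\top ,$$

so $\|\Theta\|\lesssim q^2$. Because $\mathbb E_k[\eta x_\omega y_t^\top]=h\Phi$,

$$\mathbb E_k\Theta\preceq-2hS+2h\eta\gamma KI=-2hS+h\frac K9I.$$

Also

$$\Theta^2\preceq4\eta^2\big(\|z_t\|^2x_\omega x_\omega^\top+\|x_\omega\|^2z_tz_t^\top\big)+2\eta^4\|x_\omega\|^2x_\omega x_\omega^\top,$$

which gives $\|\mathbb E_k\Theta^2\|\lesssim hq^2K$.

By Lemma 1, w.h.p. for all $j$ and all $k\le\tau$,

$$\|S_k^j\|\le1+K/9+O(q^{3/2}\sqrt K+q^3).$$

This is at most $K$ when $K$ is a large constant multiple of $q^3$. On the event of Lemma 4 it follows that $\tau=m$, and (19) gives the claim. ∎

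### A.4 Bounding the final part of the certificate

**Lemma 6.** *Fix any batch satisfying (11). W.h.p. there is a matrix $\Lambda$, supported on that batch and on $\omega_1,\dots,\omega_m$, with*

$$\mathcal P\Lambda=W_0,\qquad\|\Lambda-W_0\|\lesssim q^{5/2},\qquad\|\Lambda\|_F\lesssim\rho\sqrt{q/\gamma}.$$

*Proof.* Put $\Lambda'=\eta\sum_{k<m}\mathcal S_{\omega_{k+1}}W_k$. Then $\mathcal P\Lambda'=W_0-W_m$, and

$$\mathcal P^\perp\Lambda'=\mathcal P^\perp\sum_{k<m}\big(\eta\mathcal S_{\omega_{k+1}}W_k-hW_k\big).$$

The summands are martingale differences. Stop the sum when a bound of Lemma 4 or Lemma 5 first fails; w.h.p. this does not change it. The stopped increments have norm $\lesssim q$. Their conditional left and right variances are at most $h\eta\max_\ell\|P_\ell W_k\|^2\lesssim hq^3$ and $h\eta\max_t\|W_ke_t\|^2\lesssim hq^2$. Since $mh\le2q$, (8) gives $\|\mathcal P^\perp\Lambda'\|\lesssim q^{5/2}$ w.h.p.

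Summing (16) gives $\eta\sum_k\|\mathcal S_{\omega_{k+1}}W_k\|_F^2\le\rho^2$. Since $m\le LT$, (9) shows that w.h.p. each cell is drawn $O(q)$ times. Cauchy–Schwarz within each cell then gives $\|\Lambda'\|_F^2\lesssim q\eta\rho^2$.

Taking expectations in (16), we get

$$\mathbb E\|W_m\|_F^2\le(1-h)^m\|W_0\|_F^2\le e^{-q}T\gamma .$$

By Markov's inequality, $\|W_m\|_F^2\le\gamma$ w.h.p. Let $\mathcal S'$ be the projection onto the given batch, and put $\Lambda''=\mathcal S'(\mathcal P\mathcal S'\mathcal P)^{-1}W_m$, with the inverse taken on $\mathbb T$. Then $\mathcal P\Lambda''=W_m$, and (11) gives $\|\Lambda''\|_F^2\le2\gamma/p_0\le1$.

The matrix $\Lambda=\Lambda'+\Lambda''$ satisfies $\mathcal P\Lambda=W_0$. Hence $\Lambda-W_0=\mathcal P^\perp\Lambda$, and the stated bounds follow. ∎

## B Appendix: Proof of Theorem 2

Suppose that $X$ solves (3) with $\epsilon=0$. The constraint is affine, so there is a matrix $\Lambda=\mathcal S\Lambda$ such that $B^\top\Lambda$ is a subgradient of the nuclear norm at $X$. In particular,

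$$\|B^\top\Lambda\|\le1,\qquad B^\top\Lambda V=U,\qquad U^\top B^\top\Lambda=V^\top .$$

**(a)** The middle identity is (4) with $\widetilde U=\Lambda V$.

**(b)** Put $\kappa=\|B^{-1}\|$. Then $\|\Lambda\|\le\kappa$ and $\Lambda V=\widetilde U$. Let $D^\ell$ project onto the frames that scan line $\ell$, and let $D_t$ project onto the lines scanned in frame $t$. Both have mean $pI$.

Fix a line $\ell$ and a deterministic unit vector $y$ with $\|P_\ell\widetilde Uy\|=\|P_\ell\widetilde U\|$. Then

$$\|P_\ell\widetilde U\|=\|P_\ell\Lambda D^\ell Vy\|\le\kappa\|D^\ell Vy\|,\qquad\mathbb E\|D^\ell Vy\|^2=p.$$

Similarly, fix a frame $t$ with $v_t\ne0$ and put $y=v_t/\|v_t\|$. Then

$$\|v_t\|=\langle D_tBUy,\Lambda e_t\rangle\le\kappa\|D_tBUy\|,\qquad\mathbb E\|D_tBUy\|^2\le p.$$

Apply Markov's inequality to the line or frame that attains $\gamma_0$.

**(c)** We adapt the coupon-collector argument of Candès and Tao [3]. List the pixels by cycling through the lines, and take $R$ consecutive runs of length $w$. Each run meets $w$ different lines. Let the columns of $U$ be the normalized indicators of these runs.

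Let the columns of $V$ be supported on disjoint groups of $\lfloor T/R\rfloor\ge w$ frames, with entries of equal magnitude and independent uniform signs. Then $X=UV^\top$ has the required coherences, and at least $T/2$ of its frames are nonzero.

Each nonzero frame is supported on $w$ lines. Independently across frames, the scan misses all of these lines with probability

$$\prod_{i=0}^{w-1}\Big(1-\frac{L'}{L-i}\Big)\ge(1-2p)^w\ge e^{-4pw}\ge T^{-1/2}.$$

Given the scan and the data, the signs of the $n$ missed nonzero frames remain independent and uniform. So any estimator succeeds with average probability at most

$$\mathbb E\,2^{-n}\le\Big(1-\frac1{2\sqrt T}\Big)^{T/2}\le e^{-\sqrt T/4}.$$

Some fixed choice of signs has success probability no larger than this average. ∎
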